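# On string stability over additive noise channels: a short proof and a low-frequency correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the string stability theorem of Vargas, Gordon, Peters and Maass for homogeneous, linear, discrete-time platoons with predecessor following and positive time headway. Each closed loop $T$ is strictly proper and has double integral action, and the channels add independent white noises of equal positive variance. The theorem asserts that stability of $T$, together with $|T|<1$ at nonzero frequencies, is equivalent to both $\mathcal L_2$-mean $\mathcal L_\infty$-variance and mean square string stability, and it gives the limiting error variance. We give a short proof, based on one variance identity and one energy inequality, of necessity, of the limit formulas, and of sufficiency whenever the stated limiting variance is finite. This last proviso cannot be dropped. It fails exactly when $1-|T(e^{j\omega})|^2=O(\omega^6)$ at zero frequency, and a double integrator with a first-order controller then contradicts the theorem as printed.

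*Key words:* Stochastic string stability, vehicle platoons, additive white noise, dissipativity.

## 1 Introduction

A platoon is string stable when its spacing errors admit bounds that do not deteriorate as vehicles are added. Many versions of this property exist for deterministic models [3], among them the $\mathcal L_p$ notion of [6], which accounts for inputs and initial conditions. When vehicles exchange data over a wireless link, the errors become random and the bounds must be placed on their statistics.

Stochastic versions have been studied for random delays [7] and for packet losses [1]. For additive white noise channels, Vargas, Gordon, Peters and Maass [9] introduced $\mathcal L_p$-mean $\mathcal L_q$-variance string stability and mean square string stability. These notions were later applied to predecessor-leader topologies in [8]. The main result of [9], Theorem 6 in the arXiv version to which we refer throughout, characterizes both properties for predecessor following and computes the limiting variance.

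The proof in [9] is the only one we know. It uses covariance recursions for the stacked state, a recursion for power spectra with cross terms, a monotonicity argument for covariance matrices, and separate estimates for the initial mean and the initial covariance. In this article we replace these steps by two elementary observations. The main contributions are the following.

(1) In the setting of [9], recalled in Assumption 1, we prove the necessity part and the limit formulas of [9, Theorem 6] as stated. We prove its sufficiency part whenever the limiting variance in that statement is finite, with explicit bounds for arbitrary initial conditions. No result of [9] is used.

(2) We show that this is all that is true: **without the finiteness proviso, the sufficiency part is false.** We give a counterexample with the plant and controller structure simulated in [9], and we identify all the exceptions.

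The ingredients have precedents. Representing an initial state by a past input is the idea behind Willems' required supply [10]. Adding energy balances along a string is also a known device; see [4], where storage functions are assumed for nonlinear strings. The sum of squared norms behind our variance identity appears, in stationary form, in [9, Corollary 5]. A geometric series in $|T|$ is weighed against a double zero at zero frequency in [2], for deterministic disturbances.

Section 2 fixes notation, and Sections 3 and 4 recall the model and the definitions. Section 5 states the results, Section 6 gives the counterexample, and Section 7 concludes. The proofs are in the appendices.

## 2 Notation and preliminaries

We write $\rho(\cdot)$ for the spectral radius, $\|x\|_2$ for the Euclidean norm of a vector, and $\|X\|_\infty$ for the largest singular value of a matrix. For a scalar signal, $\|x\|_{\mathcal L_2}^2=\sum_{k\ge0}x(k)^2$ and $\|x\|_{\mathcal L_\infty}=\sup_k|x(k)|$. The mean and covariance of a process $x$ are $\mu_x(k)$ and $P_x(k)$. Class-$\mathcal K$ functions are the continuous, strictly increasing functions on $[0,\infty)$ that vanish at zero.

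For a proper rational function $W$, the signal $Wu$ is its response to $u$ from rest. We call $W$ stable if its poles lie in $|z|<1$, and we set
$$\|W\|_2^2=\frac1{2\pi}\int_{-\pi}^{\pi}|W|^2\,d\omega,\qquad \|W\|_\infty=\max_\omega|W|.$$
Here and below, the argument $e^{j\omega}$ is often omitted. We use three textbook facts (see, e.g., [5, 11]).

* $W$ is stable if and only if its impulse response is square summable.
* (Parseval) If $W$ is stable, the energy of its impulse response is $\|W\|_2^2$, and $\|Wu\|_{\mathcal L_2}\le\|W\|_\infty\|u\|_{\mathcal L_2}$.
* If $(A,B,C)$ is a minimal single-input realization of order $n$, then the poles are the eigenvalues of $A$, and $R=[B\ \ AB\ \cdots\ A^{n-1}B]$ is invertible.

## 3 Platoon over additive noise channels

A leader, with index $0$, is followed by $N$ identical vehicles with plant $G(z)$, controller $K(z)$ and time headway $h>0$. Follower $i$ receives the position of its predecessor corrupted by a noise $d_i$. Its loop is described by
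$$H=1+h-\frac hz,\qquad T=\frac{KG}{1+KGH},\qquad S=1-HT=\frac1{1+KGH}.$$
Let $(A,B,C)$ be a minimal realization of $T$, of order $n$. Written vehicle by vehicle, the model [9, eq. (6)] for the tracking errors $\zeta_i$ is
$$\begin{aligned}\xi_i(k+1)&=A\xi_i(k)+B\big[\zeta_{i-1}(k)+d_{i-1}(k)-(1+h)d_i(k)+h\,d_i(k-1)\big],\\ \zeta_i(k)&=C\xi_i(k),\end{aligned}\tag{1}$$
for $1\le i\le N$ and $k\ge0$, with $d_0=0$ and $d_i(-1)=0$. The leader's error $\zeta_0$ is an input. The stacked state is $\boldsymbol\xi=[\xi_1^\top\ \cdots\ \xi_N^\top]^\top$. The following hypotheses, taken from [9], are in force throughout.

**Assumption 1.**

a) $T$ is strictly proper, and $KG$ has two or more poles at $z=1$.

b) The noises $d_1,d_2,\dots$ are mutually independent and white, with zero mean and common variance $P_d>0$.

c) $\boldsymbol\xi(0)$ has finite second moments and is uncorrelated with the noises. The signal $\zeta_0$ is deterministic and tends to zero.

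The covariance of $\boldsymbol\xi(0)$ is taken positive definite in [9]; our proofs hold with or without this restriction. By a), $S(\infty)=1$, $T(1)=1$, and $S$ has a zero of order at least two at $z=1$. We will also use
$$|H(e^{j\omega})|^2=1+2h(1+h)(1-\cos\omega).\tag{2}$$

## 4 String stability for stochastic systems

For the model (1), the definitions of [9] with $p=2$ and $q=\infty$ read as follows.

**Definition 1.** The platoon is *$\mathcal L_2$-mean $\mathcal L_\infty$-variance string stable* if there are class-$\mathcal K$ functions $\alpha_1,\beta_1,\alpha_2,\beta_2$ such that
$$\begin{aligned}\|\mu_{\zeta_i}\|_{\mathcal L_2}&\le\alpha_1(\|\zeta_0\|_{\mathcal L_2})+\beta_1(\|\mu_{\boldsymbol\xi}(0)\|_2),\\ \|P_{\zeta_i}\|_{\mathcal L_\infty}&\le\alpha_2(P_d)+\beta_2(\|P_{\boldsymbol\xi}(0)\|_\infty)\end{aligned}$$
for every $N$, every $i\le N$, and all initial states and inputs for which the norms on the right are finite.

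**Definition 2.** The platoon is *mean square string stable* if, in addition, $\lim_{i\to\infty}\lim_{k\to\infty}\mu_{\zeta_i}(k)$ and $\lim_{i\to\infty}\lim_{k\to\infty}P_{\zeta_i}(k)$ exist and are finite for all such data.

## 5 String stability analysis

We first describe the errors of a finite platoon, then let its length grow, and finally state the string stability conditions.

### 5.1 Analysis for finite $N$

Let $s_m$ be the impulse response of $ST^m$, for $m\ge0$. Let $g_i(k)\in\mathbb R^{nN}$ be the vector for which $\zeta_i(k)=g_i(k)^\top\boldsymbol\xi(0)$ when $\zeta_0$ and the noises vanish. The first lemma requires no stability hypothesis.

**Lemma 1.** For all $i\le N$ and $k\ge0$,
$$P_{\zeta_i}(k)=g_i(k)^\top P_{\boldsymbol\xi}(0)\,g_i(k)+P_d\Big(\sum_{m=0}^{i-1}\sum_{\ell=0}^{k}s_m(\ell)^2-1\Big).\tag{3}$$

The second lemma controls both the mean and the first term of (3).

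**Lemma 2.** Suppose that $\rho(A)<1$ and $\|T\|_\infty\le1$, and put $c=\|R^{-1}\|_\infty$. Every solution of (1) without noise satisfies
$$\|\zeta_i\|_{\mathcal L_2}^2\le\|\zeta_0\|_{\mathcal L_2}^2+c^2\|\boldsymbol\xi(0)\|_2^2,\qquad i\le N.\tag{4}$$

The constant $c$ depends on a single vehicle, so (4) is uniform in $N$.

### 5.2 Analysis for $N\to\infty$

As $k$ and $i$ grow, the double sum in (3) increases to
$$J=\sum_{m\ge0}\sum_{\ell\ge0}s_m(\ell)^2\in[1,\infty].$$
Consider the conditions
$$\rho(A)<1,\tag{C1}$$
$$|T(e^{j\omega})|<1\quad\text{for }0<|\omega|\le\pi,\tag{C2}$$
$$\Big\|\frac SM\Big\|_2^2=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{|S|^2}{1-|T|^2}\,d\omega<\infty.\tag{C3}$$
Here $M$ is the spectral factor of [9], which satisfies $|M|^2=1-|T|^2$ on the unit circle. Only the integral is used below. Conditions (C1) and (C2) are those of [9, Theorem 6].

**Lemma 3.** $J$ is finite if and only if (C1), (C2) and (C3) hold. Under (C1) and (C2), $J=\|S/M\|_2^2$, whether finite or not.

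### 5.3 String stability conditions

**Theorem 4.** For the platoon (1) under Assumption 1, the following are equivalent:

(i) $\mathcal L_2$-mean $\mathcal L_\infty$-variance string stability;

(ii) mean square string stability;

(iii) conditions (C1), (C2) and (C3).

When they hold, for all $N$ and $i\le N$,
$$\|\mu_{\zeta_i}\|_{\mathcal L_2}\le\|\zeta_0\|_{\mathcal L_2}+c\,\|\mu_{\boldsymbol\xi}(0)\|_2,\tag{5}$$
$$\|P_{\zeta_i}\|_{\mathcal L_\infty}\le(J-1)P_d+c^2\|P_{\boldsymbol\xi}(0)\|_\infty.\tag{6}$$
Moreover, under (C1) and (C2) alone,
$$\lim_{i\to\infty}\lim_{k\to\infty}\mu_{\zeta_i}(k)=0,\qquad \lim_{i\to\infty}\lim_{k\to\infty}P_{\zeta_i}(k)=\Big(\Big\|\frac SM\Big\|_2^2-1\Big)P_d,\tag{7}$$
where the second limit is $+\infty$ if (C3) fails.

Theorem 6 of [9] is the equivalence above with (C3) omitted, together with (7). If the appearance of $\|S/M\|_2$ in that statement is read as a tacit assumption that this norm is finite, then Theorem 4 contains it in full. Otherwise the statement has exceptions, and they are exactly the following.

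**Proposition 5.** Under Assumption 1, (C1) and (C2), condition (C3) fails if and only if $1-|T(e^{j\omega})|^2=O(\omega^6)$ as $\omega\to0$.

Thus (C1) and (C2) suffice as soon as the second or the fourth derivative of $|T(e^{j\omega})|^2$ at $\omega=0$ is nonzero.

**Remark 6.** Condition (C3) is missed in [9] because the error spectra are bounded there one frequency at a time, which does not bound their integrals. Lemma 2 also replaces two steps of [9, Appendix D] that need repair. Write $\mathbf A$ for the state matrix of the whole platoon. The first step infers a Gramian bound uniform in $N$ from decay in $k$. The second takes $\rho(\mathbf A^kP_{\boldsymbol\xi}(0)\mathbf A^{k\top})$ to be largest at $k=0$, which fails for $P_{\boldsymbol\xi}(0)=I$ whenever $\|\mathbf A\|_\infty>1$.

## 6 Example

The simulations in [9] use $G=1/(z-1)^2$ and $K=\kappa z/(z+a)$. On the unit circle this gives $1/T=H-|z-1|^2(z+a)/\kappa$, so by (2),
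$$|T|^{-2}=1+\big[h(1+h)-2(1+a)/\kappa\big]\omega^2+O(\omega^4).$$
The string stable design of [9] has $h=3.2$, $a=0.89$ and $\kappa=1.35/4.2$. The bracket then equals $1.68$, so that design is not an exception.

Now take, in the same family,
$$h=3,\qquad K(z)=\frac{5z}{18z+12}.$$
Assumption 1 a) holds, and
$$T=\frac{5z}{D},\qquad S=\frac{6(3z+2)(z-1)^2}{D},\qquad D=18z^3-24z^2+14z-3.$$

*Condition (C1) holds.* The derivative $D'=54z^2-48z+14$ is positive on the real line, and $D(1/3)<0<D(1/2)$. Hence $D$ has exactly one real root $r$, which lies in $(1/3,1/2)$. The product of the roots is $1/6$, so the other two have squared modulus $1/(6r)<1/2$.

*Condition (C2) holds.* For $z=e^{j\omega}$,
$$|D|^2=1105-1620\cos\omega+648\cos2\omega-108\cos3\omega=25+54|z-1|^6.$$
Therefore $|T|^2=25/(25+54|z-1|^6)$, which is less than one for $z\ne1$.

*Condition (C3) fails.* Since $|3z+2|\ge1$ and $|z-1|\le|\omega|$,
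$$\frac{|S|^2}{1-|T|^2}=\frac{2\,|3z+2|^2}{3\,|z-1|^2}\ge\frac{2}{3\omega^2}.$$

By (7), the stationary variance of follower $i$ tends to infinity with $i$. This platoon meets every hypothesis and both conditions of [9, Theorem 6], yet it is string stable in neither sense.

## 7 Conclusions

Under Assumption 1, both notions of stochastic string stability are equivalent to the finiteness of the single series $J$. Its partial sums give the noise-induced variances, and one energy inequality accounts for the leader and the initial conditions. The two conditions of [9] are always necessary. They are sufficient unless $1-|T|^2$ vanishes to order six or more at zero frequency.

## Appendix A. Proof of Lemma 1

By linearity, $\zeta_i(k)=(T^i\zeta_0)(k)+g_i(k)^\top\boldsymbol\xi(0)+v_i(k)$, where $v_i$ is the response to the noises alone and $v_0=0$. The first term is deterministic and the other two are uncorrelated, so it remains to find the variance of $v_i(k)$.

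By (1), $v_i=T(v_{i-1}+d_{i-1}-Hd_i)$. Adding $d_i$ to both sides gives
$$v_i+d_i=T(v_{i-1}+d_{i-1})+Sd_i.$$
Iterating down to $v_0+d_0=0$,
$$v_i(k)=\sum_{m=0}^{i-1}\sum_{\ell=0}^{k}s_m(\ell)\,d_{i-m}(k-\ell)-d_i(k).$$
Since $s_0(0)=S(\infty)=1$, the last term cancels the summand with $m=\ell=0$. The remaining noise samples are uncorrelated and each has variance $P_d$, which gives (3). $\square$

## Appendix B. Proof of Lemma 2

Without noise, $\zeta_i$ is the output of $(A,B,C)$ with input $\zeta_{i-1}$ and initial state $\xi_i(0)$. Extend this input into the past by setting $u(k)=\zeta_{i-1}(k)$ for $k\ge0$ and
$$[u(-1)\ \cdots\ u(-n)]^\top=R^{-1}\xi_i(0).$$
Start $(A,B,C)$ from rest at time $-n$ and apply $u$. At time $0$ the state is $\sum_{\ell=1}^nA^{\ell-1}Bu(-\ell)=\xi_i(0)$, so the output equals $\zeta_i$ from then on. As $T$ is stable and $\|T\|_\infty\le1$, the output energy is at most the input energy. Hence
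$$\|\zeta_i\|_{\mathcal L_2}^2\le\|\zeta_{i-1}\|_{\mathcal L_2}^2+c^2\|\xi_i(0)\|_2^2.$$
Iterating in $i$ gives (4). $\square$

## Appendix C. Proof of Lemma 3

Under (C1), Parseval's identity and monotone convergence give
$$J=\frac1{2\pi}\int_{-\pi}^{\pi}|S|^2\sum_{m\ge0}|T|^{2m}\,d\omega.\tag{8}$$
If (C2) also holds, summing the geometric series yields $J=\|S/M\|_2^2$. It remains to show that $J<\infty$ implies (C1) and (C2).

If $J<\infty$, then $s_0$ is square summable, so $S$ is stable. The only pole of $1/H$ is $h/(1+h)\in(0,1)$, so $T=(1-S)/H$ is stable too. By minimality, (C1) holds.

Since $S$ has finitely many zeros, (8) forces $|T|<1$ almost everywhere. Thus $|T|\le1$ everywhere, and $|S|^2/(1-|T|^2)$ is integrable. Suppose that $|T|=1$ at some $\omega_0$ with $0<|\omega_0|\le\pi$. At that frequency $|S|\ge|H|-1>0$ by (2), while $1-|T|^2=O(|\omega-\omega_0|)$ nearby. This contradicts integrability, so (C2) holds. $\square$

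## Appendix D. Proof of Theorem 4

By definition, (ii) implies (i).

*Necessity.* Assume (i). Fix $P_d$, and take $P_{\boldsymbol\xi}(0)=I$ for every $N$. The first term of (3) is nonnegative, so letting $k$ and $i$ grow gives $(J-1)P_d\le\alpha_2(P_d)+\beta_2(1)$. Thus $J<\infty$, and Lemma 3 gives (iii).

*Limits.* Assume (C1) and (C2). The means obey (1) without noise, which is a finite cascade of systems with $\rho(A)<1$ driven by $\zeta_0(k)\to0$. Hence $\mu_{\zeta_i}(k)\to0$ for fixed $i$, and likewise $g_i(k)\to0$. Letting $k\to\infty$ and then $i\to\infty$ in (3) gives $(J-1)P_d$. By Lemma 3, this is (7).

*Sufficiency.* Assume (iii), so that $J<\infty$ and $\|T\|_\infty\le1$. Lemma 2, applied to the means, gives (5). Applied with $\zeta_0=0$ and initial state $x$, it gives $|g_i(k)^\top x|\le c\|x\|_2$ for every $x$, that is, $\|g_i(k)\|_2\le c$. Substituting in (3) gives (6). So Definition 1 holds with
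$$\alpha_1(t)=t,\qquad\beta_1(t)=ct,\qquad\alpha_2(t)=Jt,\qquad\beta_2(t)=c^2t.$$
The limits (7) are finite, which proves (ii). $\square$

## Appendix E. Proof of Proposition 5

The functions $1-|T|^2$ and $|S|^2$ are real analytic in $\omega$, nonnegative, and not identically zero. They therefore vanish at $\omega=0$ to even orders $2r$ and $2p$, respectively, with $p\ge2$ by Assumption 1 a). By (C2), their quotient is continuous at all other frequencies. Hence (C3) holds if and only if $r\le p$, and in particular it holds if $r\le2$.

If $r\ge3$, then (2) gives
$$|1-S|^2=|H|^2|T|^2=1+h(1+h)\omega^2+O(\omega^4).$$
This rules out $S=O(\omega^3)$. So $p=2<r$, and (C3) fails. $\square$
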